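# Cutting planes for systems with prescribed row types and the weak Edmonds-Johnson property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set $R$ of primitive integer vectors. We consider systems of inequalities in bounded integer variables whose coefficient vectors belong to $R$, with right-hand sides and bounds written in binary; a variable may be repeated within a row. For every $R$, we prove that one of two alternatives holds. Either each infeasible system of size $s$ is refuted by $s^{O(1)}$ Chvátal-Gomory cuts, or some of them need $2^{s^{\Omega(1)}}$ cuts. The criterion is explicit, and the lower bounds are unconditional. They apply already to two-variable rows with coefficients at most 3 in absolute value, and to the single row type $2x\ge y+z+b$, whose feasibility problem is in NP ∩ coNP. When $R=-R$, we also show that a bounded number of rounds of cuts suffices only for unit rows with at most two variables, where one round is known to be enough.

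**Keywords:** Chvátal-Gomory cuts, integer feasibility, two variables per inequality, Horn systems, Edmonds-Johnson property

## 1 Introduction

Given a rational polytope $P\subseteq\mathbb R^n$, an integer vector $c$ and a valid inequality $cx\le\delta$, the inequality $cx\le\lfloor\delta\rfloor$ is a *Chvátal-Gomory cut* (CG-cut) for $P$. If $P$ has no integer point, repeated cuts make it empty. The *length* $\mathrm{len}(P)$ is the least number of cuts needed when they are added one at a time. The *rank* is the least $r$ with $P^{(r)}=\emptyset$, where $P^{(0)}=P$ and $P^{(r+1)}$ is obtained from $P^{(r)}$ by adding all its cuts at once.

Bonomo, Oriolo, Snels and Stauffer [4] say that a matrix $A$ has the *weak Edmonds-Johnson property* if every polytope $\{x: l\le x\le u,\ b_1\le Ax\le b_2\}$ with integer data and no integer point has rank at most 1. Building on work of Schrijver [17], they prove the property for integer matrices whose rows have $\ell_1$-norm at most 2. Their hypothesis concerns only the shape of each row. This distinguishes it from the Edmonds-Johnson property itself, which depends on how the rows are arranged [12], and whose conjectured excluded-minor characterization was recently disproved [9]. We therefore ask for which shapes of rows CG-cuts certify integer infeasibility efficiently.

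A *type* is a vector of nonzero integers with greatest common divisor 1, taken up to permutation. For a finite set $R$ of types, an *$R$-system* consists of finite integer bounds $l\le x\le u$ and of rows
$$a_1x_{i_1}+\dots+a_kx_{i_k}\ge b,\qquad (a_1,\dots,a_k)\in R,\quad b\in\mathbb Z,$$
where the indices need not be distinct. Its *size* is its binary encoding length. We call it *infeasible* if it has no integer solution. Implied constants may depend on $R$.

The set $R$ is *Horn* if each type has at most one positive entry. A row with exactly one positive entry can be written as
$$x\ge\gamma_1y_1+\dots+\gamma_ky_k+\beta ,\qquad \gamma_i>0 .$$
We call $x$ its *head*, the $y_i$ its *tails* and the $\gamma_i$ its *gains*. By a power of $q$ we mean $q^j$ with $j\in\mathbb Z$. We call $R$ *tame* if

- **(t1)** every type has at most two entries, and for some integer $q\ge2$ all ratios $|a_1/a_2|$ are powers of $q$;

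or if one of $R$ and $-R$ is Horn and satisfies one of the following:

- **(t2)** every gain is at least 1;
- **(t3)** in every type with a head, other than $(1,-1)$, the gains sum to less than 1;
- **(t4)** every type with a head has at most one tail, and for some integer $q\ge2$, whenever a product of gains (with repetitions) equals 1, all its factors are powers of $q$.

We prove that infeasible $R$-systems have polynomial length if $R$ is tame, and that otherwise length $2^{s^{\Omega(1)}}$ is needed in the worst case. For example, the rows $x\ge2y+b$ and $3x\ge y+b$ form a tame set. Allowing the reverse inequalities as well gives a set that is not tame.

Earlier work on such systems concerns algorithms. Lagarias [15] proved NP-hardness for two-variable rows with unrestricted coefficients, and Bordeaux et al. [5] deduced that bound propagation is hard. Kimura and Makino [14] classified systems by sign pattern. Closest to our upper bounds is de Vlas [10], who gave a polynomial algorithm for rows $q^ix-q^jy\le b$. It merges consecutive rows and then propagates bounds, and the shortcuts of Section 2.2 use the same idea.

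In proof complexity, Atserias and Ochremiak [2] obtained classifications of finite-domain constraint languages for several other proof systems. Our lower bounds have two sources. One is Pudlák's theorem [16], combined with the passage to a single equation used by Filmus, Hrubeš and Lauria [11]. The other is the cropped cube of Chvátal, Cook and Hartmann [6], for which Dadush and Tiwari [8] gave a compact formulation with continuous variables.

The paper is organized as follows. Section 2 constructs short refutations for tame sets; case (t4) uses Baker's theorem on linear forms in logarithms. Sections 3.1 and 3.2 give the lower bounds, and Section 3.3 assembles the dichotomy (Theorem 2). Section 3.4 returns to the two-sided setting of [4] and proves a converse to their theorem (Theorem 3).

We use three standard facts. An *integer affine map* is an affine map with integer coefficients.

- **(F1)** If an integer affine map sends $P$ into $Q$, then the length and rank of $P$ are at most those of $Q$. Indeed, cuts pull back along the map.
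- **(F2)** If $P\subseteq\mathbb R^n$ has rank $r$, then $\mathrm{len}(P)\le(n+1)^r$. Indeed, emptiness follows from $n+1$ inequalities, and each cut from $n$ inequalities of the previous round (see [6]).
- **(F3)** In fixed dimension, rational polytopes without integer points have bounded length [7].

## 2 When few CG-cuts suffice

In this section we are given an infeasible $R$-system in $n$ variables, and "polynomial" refers to its size. Since we may replace $x$ by $-x$, in cases (t2)–(t4) we assume that $R$ itself is Horn.

### 2.1 Expanding and contracting rows

For a Horn system, *propagation* starts from $x^0=l$. It defines $x_v^{k+1}$ as the maximum of $x_v^k$ and the rounded-up right-hand sides, evaluated at $x^k$, of the rows with head $x_v$. The inequalities $x\ge x^{k+1}$ follow from $x\ge x^k$ by at most $n$ cuts.

If $x^k\not\le u$, the polytope has become empty. The same holds if $x^{k+1}=x^k\le u$. In that case $x^k$ must violate a row without a head, and such a row has only negative coefficients.

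**Lemma 1.** *If $R$ satisfies (t2) or (t3), infeasible $R$-systems have polynomial length.*

*Proof.* Assume (t2) and $x^{n+1}\ne x^n$. A variable raised in round $k\ge2$ is raised by a row with a tail that was raised in round $k-1$. Tracing back gives variables $v_1,\dots,v_{n+1}$, and $v_i=v_j$ for some $i<j$.

In the row that raises $v_k$, replace all other tails by their lower bounds in $x^{k-1}$. This gives a valid inequality $x_{v_k}\ge\gamma_kx_{v_{k-1}}+\beta_k$. Let $f$ be the composition of the maps $a\mapsto\lceil\gamma_ka+\beta_k\rceil$ for $i<k\le j$. Then $f(a)\ge a+1$ at $a=x^i_{v_i}$.

If all these gains equal 1, rounding the inequalities and adding them gives a contradiction. Otherwise let $\gamma$ be the least gain of $R$ exceeding 1. For integers $d\ge0$ we have $f(a+d)\ge a+1+\lfloor\gamma d\rfloor$. Propagating around the cycle therefore passes the upper bound after polynomially many turns.

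Now assume (t3). Call the rows of type $(1,-1)$ *differences*, and let $\rho<1$ bound the sum of the gains in every other row with a head. A positive cycle of differences makes the polytope empty, so assume there is none. Take an integer solution of the differences and add a large multiple of the all-ones vector. This gives a solution, of polynomial size, of the lower bounds and the rows with a head. Let $x^*$ be the least integer solution of these inequalities.

Call $w$ a *source* if $x_w^*$ equals $l_w$, or equals the rounded-up right-hand side at $x^*$ of a non-difference row with head $x_w$. Every $v$ is reached from a source by a path of differences that are tight at $x^*$. Otherwise we could lower by 1 all variables having a tight path to $v$.

Hence $n$ rounds reduce the gap $G=\max_v(x^*_v-x^k_v)$ to at most $\lceil\rho G\rceil$. After polynomially many rounds $G\le2/(1-\rho)$, and after $O(n)$ further rounds propagation stops. ∎

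### 2.2 Rows with one tail

Rows $x_v\ge\gamma_ex_w+\beta_e$ define a digraph with arcs $e=(w,v)$ and maps $f_e(a)=\lceil\gamma_ea+\beta_e\rceil$. We include the loops $x_v\ge x_v$. For a walk $W$, the map $f_W$ is the composition of the maps of its arcs, and its gain is the product of their gains. Cycles are always simple.

We first subdivide some rows. Consider a row $s+q^js'\ge b$ with $j\ge2$, where $s,s'$ are variables or negated variables. Replace it by
$$w_1\le qs',\quad w_2\le qw_1,\quad\dots,\quad s+qw_{j-1}\ge b. \tag{1}$$
Here $w_i$ is a new variable carrying the same sign as $s'$, and it receives the bounds of $q^is'$. The system remains infeasible. By (F1), applied with $w_i=q^is'$, it suffices to refute the new system. From now on $n$ counts its variables.

Call an arc *plain* if its gain is $q$, $1$ or $1/q$. Under (t4), the subdivided digraph has the following properties.

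- **(h1)** Every cycle of gain 1 consists of plain arcs.
- **(h2)** Every other cycle has gain $\gamma$ with $|\ln\gamma|\ge\delta$, where $\delta\le1$ and $1/\delta$ is polynomial.

Property (h2) follows from Baker's theorem [3]: for a fixed finite set of positive rationals there is a constant $C$ such that any product $\gamma\ne1$ of at most $n\ge2$ of them has $|\ln\gamma|\ge n^{-C}$.

Along a walk of plain arcs, define the *height* as the base-$q$ logarithm of the gain accumulated so far. A *hill* is such a walk whose height is never negative and ends at 0. For a hill, $f_W(a+1)=f_W(a)+1$. Thus $f_W$ is the translation by an integer, which we call its *offset*.

Let $d_h(w,v)$ be the supremum of the offsets of the hills from $w$ to $v$ of height at most $h$. When such hills exist, we call $x_v\ge x_w+d_n(w,v)$ a *shortcut*.

**Lemma 2.** *With polynomially many cuts, either the polytope becomes empty or all shortcuts become valid.*

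*Proof.* A hill of height at most $h$ is a concatenation of arcs of gain 1 and of pieces of the following form: an arc of gain $q$, a hill of height at most $h-1$, and an arc of gain $1/q$. Given the inequalities for $d_{h-1}$, one cut for each pair of arcs accounts for all such pieces. Concatenation amounts to adding inequalities. If a supremum is infinite, the polytope is empty. ∎

A *literal* $(v,a)$, with $a\in\mathbb Z$, stands for $x_v\ge a$. It is *true* if $a\le l_v$ and *false* if $a>u_v$. There is a *step* from $(w,a)$ to $(v,a')$ in each of three cases:

- some arc $e=(w,v)$ has $f_e(a)\ge a'$;
- the first literal is false;
- the second literal is true.

A *chain* is a sequence of consecutive steps. If its first literal is valid, its last literal can be derived with at most one cut per step.

**Lemma 3.** *Assume (h1) and (h2). Suppose that the rows and bounds have a real solution and that all shortcuts are finite. Then any two literals joined by a chain are joined by a chain of polynomial length, once the shortcuts are added as arcs.*

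*Proof.* Fix a constant $\Lambda\ge2$ such that all gains lie in $[1/\Lambda,\Lambda]$, and let $B=2+\max_v(u_v-l_v)$.

Take a shortest chain in the original digraph and set aside its first two and last two steps. What remains is a walk with literals $(v_i,a_i)$, none of them true or false. By minimality, the values $a_i$ strictly increase along the visits to any one vertex.

*Splitting the walk.* Let $y$ be a real solution and put $g_i=y_{v_i}-a_i$. If $\gamma_i$ is the gain of the arc entering position $i$, then
$$g_i\ge\gamma_ig_{i-1}-1. \tag{2}$$
Put $\eta=\delta/(4n)$ and $G=\Lambda+1/\eta$. When $|g_i|>G$, let the *class* of position $i$ consist of the sign of $g_i$ and the integer $\lfloor\ln|g_i|/\eta\rfloor$. Mark all positions with $|g_i|\le G$, and also the first visit to each vertex in each class. Only polynomially many positions are marked.

Consider a maximal interval of unmarked positions. In it, all visits to a vertex $v$ have the same class, so $\phi(v)=\eta\lfloor\ln|g_i|/\eta\rfloor$ is well defined. By (2), a positive $g_{i-1}$ is followed in this interval by a positive $g_i$. The interval thus splits into a negative run and a positive run. In the positive run, (2) gives
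$$\ln\gamma_i\le\phi(v_i)-\phi(v_{i-1})+3\eta .$$
In the negative run it gives $\ln\gamma_i\ge\phi(v_i)-\phi(v_{i-1})-3\eta$.Since $3n\eta<\delta$, every cycle formed by arcs of the positive run has gain at most 1. Likewise, every cycle formed by arcs of the negative run has gain at least 1.

Replacing $x$ by $-x$ and $(v,a)$ by $(v,1-a)$ reverses steps, inverts gains, and preserves hills and their offsets. It therefore suffices to shorten a run in which all cycles have gain at most 1. Decomposing subwalks into a path and cycles shows that each subwalk of such a run has gain at most $\Lambda^n$, and that each plain subwalk rises by less than $n$.

*Compressing blocks.* Cut the run into consecutive blocks, closing a block as soon as its gain is at most $1/B$. The last block may remain unclosed. Every proper prefix of a block has gain greater than $1/B$.

Put $H=\log_2(B\Lambda^n)$. A decomposition of a proper prefix contains at most $H/\delta$ cycles of gain less than 1. By (h1), a block therefore has polynomially many non-plain arcs.

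Consider a maximal plain stretch of a block, leaving out the last arc of the block. Its heights lie between $-H$ and $n$. Retain the arcs at which it first attains a new minimum. After it attains the overall minimum, retain the arcs at which it leaves a height for the last time. At most $2H+n$ arcs are retained, and the intervening pieces are hills of height less than $n$. Replace these pieces by shortcuts. Every block now has at most $N$ arcs, for a polynomial $N$.

*Removing blocks.* If there are fewer than $n(N+2)$ closed blocks, we are done. Otherwise, observe that every suffix of a closed block has gain at most 1. Also, $f_e(a)-f_e(a')\le\gamma_e(a-a')+1$ for $a\ge a'$. So a compressed closed block $W$ starting at the literal $(w,a)$ satisfies
$$f_W(l_w)\ge f_W(a)-(N+1). \tag{3}$$

Among the last $n(N+2)$ closed blocks, some $N+2$ end at the same vertex $v$, with integer values $b_1<\dots<b_{N+2}$. Let $W$ be the last of these, and let $w$ be its first vertex. By (3), $f_W(l_w)\ge b_1$.

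We may now step from the start of the run to the true literal $(w,l_w)$, follow $W$ to $(v,b_1)$, and continue along the compressed run from there. This chain has polynomial length. ∎

**Corollary 1.** *If $R$ satisfies (t4), infeasible $R$-systems have polynomial length.*

*Proof.* Absorb one-variable rows into the bounds, subdivide, and apply Lemma 2. Propagation eventually exceeds an upper bound or stops, and the $n$ lower bounds it has then produced make the polytope empty. Each of them ends a chain that starts at a true literal. Unless the polytope is already empty, Lemma 3 shortens these chains. ∎

### 2.3 Two-variable rows with arbitrary signs

**Lemma 4.** *If $R$ satisfies (t1), infeasible $R$-systems have polynomial length.*

*Proof.* Subdivide as in (1), and take the signed variables $\pm x_v$ as vertices. Solving a two-variable row for each of its variables gives two plain arcs. Thus (h1) and (h2) hold with $\delta=\ln2$. Apply Lemma 2, and assume that the polytope is still nonempty.

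The negation of the literal $(s,a)$ is $(-s,1-a)$, and steps are closed under contraposition. On the literals with $l_s\le a\le u_s+1$, the steps form the implication graph of a 2-SAT instance whose solutions are the integer solutions of the system (this encoding appears in [13]). By the unsatisfiability criterion for 2-SAT [1], some literal $\ell=(s,a)$ has chains to and from its negation $\bar\ell$. By Lemma 3, both chains can be taken of polynomial length.

Suppose that the chain from $\ell$ to $\bar\ell$ contains a true or false literal. Then this chain or its contrapositive leads from a true literal to $\bar\ell$. We derive $\bar\ell$, then derive $\ell$ along the other chain, and obtain a contradiction. The same argument applies with the roles of $\ell$ and $\bar\ell$ exchanged. So assume that both chains follow arcs only.

Let $(z,t)$ be a literal of least height on the first chain. For each subsequent literal $(s_i,a_i)$, of relative height $h_i\ge0$, one further cut gives
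$$s_i-a_i\ge q^{h_i}(z-t).$$
The rounding is legitimate because $q^{h_i}$ is an integer. Do the same along the contrapositive of the part of the chain preceding $(z,t)$. We obtain
$$a-1-s\ge A(z-t),\qquad a-1-s\ge A'(t-1-z),$$
with $A,A'>0$. At integer points, these two inequalities imply $s\le a-1$.

The second chain similarly gives two inequalities, in $s$ and a signed variable $z'$, that imply $s\ge a$ at integer points. The four inequalities involve at most three variables and have no integer solution. By (F3), a constant number of further cuts completes the refutation. ∎

## 3 When exponentially many CG-cuts are needed

We say that $R$ *needs long refutations* if, for some $c>0$, there are infeasible $R$-systems of arbitrarily large size $s$ and length at least $2^{s^c}$. Bounds not specified below are taken wide enough to contain all the points that we construct.

### 3.1 Encoding Boolean systems

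The following statement combines Pudlák's interpolation theorem with his lower bound for monotone real circuits.

**Theorem 1 ([16]).** *There is a function $\omega=\omega(k)$ with the following property. Let $F(e',y')$ and $G(e'',y'')$ be systems of size polynomial in $k$, on disjoint sets of 0/1 variables, where $e'$ and $e''$ encode graphs on $k$ vertices. Suppose that $F$ is satisfiable for a given $e'$ exactly when $e'$ has a clique of size $\omega$. Suppose that $G$ is satisfiable for a given $e''$ exactly when $e''$ is $(\omega-1)$-colourable. Then the system consisting of $F$, $G$ and $e'\le e\le e''$ has length $2^{k^{\Omega(1)}}$.*

Choose $F$ and $G$ to be 3-CNF formulas, with each clause written as $\ell_1+\ell_2+\ell_3\ge1$. This gives 3-CNF formulas with long refutations.

**Lemma 5.** *If neither $R$ nor $-R$ is Horn, and some type has at least three entries, then $R$ needs long refutations.*

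*Proof.* Unwanted entries of a type can be removed by using a variable fixed to 0. So for 0/1 variables $x,\bar x$ we can impose $ax+b\bar x\ge1$ and $c(1-x)+d(1-\bar x)\ge1$, for some positive integers $a,b,c,d$. At integer points these rows force $\bar x=1-x$.

Using the complements and three entries $a_1,a_2,a_3$ of a type, write each clause as $\sum|a_i|\ell_i\ge1$. The resulting system is infeasible. The map $x\mapsto(x,1-x)$ sends the polytope of the formula into it, so (F1) applies. ∎

Alternatively, write the clauses of $F$ and $G$ as equations $\ell_1+\ell_2+\ell_3=1+\sigma+\sigma'$, with new 0/1 variables $\sigma,\sigma'$. Theorem 1 still applies. By (F1), we may also introduce variables for the slacks $e-e'$ and $e''-e$.

Now add all the equations with rapidly increasing weights. This creates no 0/1 solution and can only enlarge the polytope. As in [11], we obtain infeasible systems
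$$\alpha\cdot\varepsilon=\beta,\qquad 0\le\varepsilon\le1,\qquad\varepsilon\in\mathbb R^m, \tag{4}$$
with integer data, size polynomial in $k$, and length $2^{k^{\Omega(1)}}$.

A *route* from $x$ to $y$ is a sequence of rows $s_i\ge t_is_{i-1}$, $i=1,\dots,j$, using two-entry types of $R$. Here $t_i>0$, $s_0=x$, $s_j=y$, and the other $s_i$ are new signed variables. Its gain is $\prod t_i$. The gains of routes form a semigroup $\Gamma(R)$.

**Lemma 6.** *If $\Gamma(R)$ contains $p/q$ and $q/p$ for coprime integers $p,q>1$, then $R$ needs long refutations.*

*Proof.* We first encode (4) by differences and divisibility conditions. Let $A$ be the least power of $p$ exceeding $|\beta|+\sum|\alpha_i|$, and let $B$ be the least power of $q$ exceeding $A$. Choose $d_i\in\{1,\dots,A\}$ so that $c_i=d_iB^{i-1}$ satisfies $c_i\equiv\alpha_i\pmod A$. For $1\le i\le m$, impose
$$0\le X_i-X_{i+1}\le c_i,\qquad 0\le Y_i-X_i\le B^i-c_i,\qquad B^i\mid X_{i+1},\qquad B^i\mid Y_i .$$
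Impose also $X_{m+1}=0$, $Z=X_1-\beta$ and $A\mid Z$.

In an integer solution, $Y_i-X_{i+1}$ is $0$ or $B^i$. Hence $X_i-X_{i+1}=c_i\varepsilon_i$ with $\varepsilon_i\in\{0,1\}$. It follows that $\alpha\cdot\varepsilon\equiv\beta\pmod A$, and so $\alpha\cdot\varepsilon=\beta$. The system is therefore infeasible.

On the polytope (4), all the linear rows are satisfied by
$$X_i=\sum_{j\ge i}c_j\varepsilon_j,\qquad Y_i=X_{i+1}+B^i\varepsilon_i,\qquad Z=\sum_j(c_j-\alpha_j)\varepsilon_j .$$
These forms satisfy the divisibility conditions coefficient by coefficient.

Express a condition $q^j\mid X$ by $U_0=X$ and $qU_{t+1}=pU_t$ for $0\le t<j$, and treat powers of $p$ symmetrically. Each $U_t$ is again an integer linear form in $\varepsilon$. By (F1), we have systems with long refutations that use only differences and equations $qY=pX$.

It remains to use rows of $R$. Let $C$ and $C'$ be routes of gains $p/q$ and $q/p$. Let $M$ be the least common denominator of the gains of the prefixes of their concatenation $CC'$. A copy of $CC'$ from $x$ to itself forces equality in all its rows, and hence forces $M\mid x$.

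Represent each variable $X$ by a variable $x=MX$ equipped with such a copy. Represent $Y\ge X+b$ by a copy of $CC'$ from $x$ to $y$, with $Mb$ added in its last row. Represent $qY=pX$ by a copy of $C$ from $x$ to $y$ and a copy of $C'$ from $y$ to $x$.

The resulting $R$-system is infeasible. Set each signed variable on a route equal to $MX$ times the corresponding prefix gain of $CC'$. This defines the integer affine map required by (F1). ∎

### 3.2 Averaging rows

The previous arguments encode NP-hard problems. We now give a different argument, based on the fact that a cut achieves little if it involves a direction in which the polytope is very wide.

In this subsection all rows have a head. The *slack* of a row is its head minus its right-hand side. We allow any rational constant in a row. Raising that constant by less than 1 gives a row of the prescribed form with the same integer solutions.

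Let $E_m$ be the set of midpoints of the edges of $[0,1]^m$.

**Definition 1.** An *$(m,T)$-scheme* for a system in $N$ variables consists of an integer affine map $g:\mathbb R^m\to\mathbb R^N$, a finite nonempty set $V\subseteq\mathbb Z^N$, and points $z^\varepsilon\in g(\varepsilon)+\mathrm{span}\,V$ for $\varepsilon\in E_m$. Each row and each bound must be of one of two kinds.

- It is *rigid* if its linear part vanishes on $V$, it holds on $g(\{0,1\}^m)$, and the coordinates of $g$ occurring in it all depend on just one and the same $\varepsilon_i$.
- It is *loose* if it has slack at least $T$ at all points $z^\varepsilon\pm Tv$, $v\in V$.

**Lemma 7.** *An infeasible system with an $(m,T)$-scheme has length at least $\min\{T,\ 2^m/(m+1)-1\}$.*

*Proof.* The convex hull of $E_m$ is the cropped cube
$$C=\{\varepsilon\in[0,1]^m:\ \|\varepsilon-\xi\|_1\ge\tfrac12\ \text{ for all }\xi\in\{0,1\}^m\}.$$
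We recall the counting argument of [6]. By Carathéodory's theorem, a refutation of $C$ with $L$ cuts uses at most $(m+1)(L+1)$ of these $2^m$ inequalities. It must use all of them, since the others are satisfied by the integer point $\xi$ when the inequality for $\xi$ is omitted. Thus $\mathrm{len}(C)\ge2^m/(m+1)-1$.

Let $Q_0\supseteq\dots\supseteq Q_L=\emptyset$ be a refutation of the given system, with $L\le T$. Put $K=\mathrm{conv}(V\cup-V)$. We construct polytopes $C_j$, obtained from $C$ by at most $j$ cuts, with the following property: for each $\varepsilon\in C_j$ there is $z\in g(\varepsilon)+\mathrm{span}\,V$ such that
$$z+(T-j)K\subseteq Q_j .$$
By convexity, $C_0=C$ has this property.

Let the next cut be $cx\le\lfloor\delta\rfloor$, where $cx\le\delta$ is valid on $Q_j$. Suppose that $cv\ne0$ for some $v\in V$. Every $y\in z+(T-j-1)K$ has $y\pm v\in Q_j$, and so $cy\le\delta-1$. We may take $C_{j+1}=C_j$.

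Otherwise $c\,g(\varepsilon)\le\delta$ is valid on $C_j$, and we obtain $C_{j+1}$ by adding the cut $c\,g(\varepsilon)\le\lfloor\delta\rfloor$. At the end $C_L=\emptyset$, so $L\ge\mathrm{len}(C)$. ∎

Call a finite set of types *wide* if, for all large $m$, it has infeasible systems of size polynomial in $m$ with an $(m,\Omega(2^m))$-scheme. By Lemma 7, a wide set needs long refutations.

**Lemma 8.** *A single type whose gains are at most $1/12$ and sum to at least 1 is wide.*

*Proof.* Put $T=2^m$. The integers $S,h,B$ will be chosen below, and all variables will be confined to $[-B,B]$.

*A system of averages.* Block 0 consists of a variable $x_0$. For $1\le i\le m$, block $i$ has variables $x_i$ and $y_{i,j},y'_{i,j}$ for $0\le j\le h$. Its rows are
$$y_{i,j+1}\ge\frac{x_i+y_{i,j}}2,\qquad y'_{i,j+1}\ge\frac{x_i+y'_{i,j}}2\quad(j<h),\qquad x_i\ge\frac{y_{i,h}+y'_{i,h}-1}2. \tag{5}$$
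The blocks are linked by the rows
$$y_{i,0}\ge x_{i-1}-S,\qquad y'_{i,0}\ge x_{i-1}-S, \tag{6}$$
and we impose the bounds $x_0\ge-S$ and $x_m\le-(m+1)S-1$.

Consider an integer solution. If both $y_{i,0}$ and $y'_{i,0}$ exceeded $x_i$, then so would $y_{i,h}$ and $y'_{i,h}$, contradicting the last row of (5). Hence $x_i\ge x_{i-1}-S$ for all $i$, which contradicts the bounds. The system is infeasible.

*Simulating an average.* Each row in (5) and (6) has the form $y\ge r_0\cdot z+b$. Here $r_0=(\frac12,\frac12)$, $b\in\frac12\mathbb Z$, and $z$ is a pair of possibly equal variables from one block.

We define vectors $r_k\in\mathbb Q^2_{\ge0}$ with $\|r_k\|_1\le1$ recursively. Given $r_k$, greedily choose two disjoint sets of tails whose total gains form a vector $\lambda_k\le r_k$ within $1/12$ of $r_k$ in each coordinate. The unused gains sum to at least $\|r_k-\lambda_k\|_1$. Choose a minimal set of unused tails with total gain $t_k\ge\|r_k-\lambda_k\|_1$. Then $t_k\le1/4$. Define $r_{k+1}$ by
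$$r_k=\lambda_k+t_kr_{k+1},$$
taking $r_{k+1}=0$ if $t_k=0$.

Choose the parameters in the following order.

1. Let $k_0$ be least with $4^{k_0}\ge64T$.
2. Let $D=2^{O(m)}$ be a common denominator of $r_0,\dots,r_{k_0}$, and put $S=3TD$.
3. Let $h$ be least with $2^{h-1}\ge(m+3)S$, and put $B=2^{h+2}$.
4. Let $k_1>k_0$ be least with $4^{k_1}\ge32B$.

Put $s_k=1$ for $k<k_0$ and $s_k=3T$ for $k\ge k_0$. Replace each row $y\ge r_0\cdot z+b$ by
$$y\ge\lambda_0\cdot z+t_0w_1+b,\qquad w_k\ge\lambda_k\cdot z+t_kw_{k+1}-s_k\quad(1\le k<k_1), \tag{7}$$
with its own new variables $w_1,\dots,w_{k_1}$. These rows have the given type, with the unused tails occupied by a variable fixed to 0. The total size is polynomial in $m$.

In any solution, the errors $e_k=r_k\cdot z-w_k$ satisfy $e_k\le t_ke_{k+1}+s_k$ and $e_{k_1}\le2B$. Therefore
$$t_0e_1\le\tfrac13+4T\cdot4^{-k_0}+2B\cdot4^{-k_1}<\tfrac12 .$$
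At integer points, $y-r_0\cdot z-b$ is a multiple of $\frac12$. So every integer solution of (7) satisfies the row it replaces, and the new system is infeasible.

*The scheme.* Define $g$ on the block variables by
$$x_i=0,\qquad y_{i,j}=2^{h-j}\varepsilon_i,\qquad y'_{i,j}=2^{h-j}(1-\varepsilon_i).$$
In a copy of (7) with $z$ in block $i$, put $w_k=\lfloor r_k\cdot z\rfloor$ for $\varepsilon_i\in\{0,1\}$, and interpolate affinely. For block 0 these values are all zero.

For $0\le i\le m$, define an integer vector $v_i$ as follows. It equals $D$ on block $i$ and 0 on the other blocks. Its $w_k$-coordinates are given by the same formula $w_k=\lfloor r_k\cdot z\rfloor$. For $k\le k_0$ no rounding occurs. Let $V$ consist of the vectors $v_i$ and the unit vectors of all the variables $w_k$ with $k>k_0$.

Given $\varepsilon\in E_m$ with $\varepsilon_{i^*}=\frac12$, start from
$$g(\varepsilon)-\frac{2^{h-1}}D\sum_{i\ge i^*}v_i$$
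and reset $w_k=r_k\cdot z$ for $k>k_0$. Call the result $z^\varepsilon$. At this point $r_k\cdot z-1\le w_k\le r_k\cdot z$ for all $k$. Moreover $y_{i,0},y'_{i,0}\ge x_{i-1}$ for every $i$, while $x_0=0$ and $x_m=-2^{h-1}$.

We check the inequalities one by one.

- The rows with head $w_k$, $k<k_0$, are rigid. So is the first row of (7) when it comes from (5), and so are the bounds of the variable fixed to 0.
- A row with head $w_k$, $k\ge k_0$, has slack at least $3T-1$ at $z^\varepsilon$. Moving by a vector of $V$ changes this slack by at most 1. The row is loose.
- The first row of (7), when it comes from (6), has slack at least $S$. So do all the remaining bounds. Moving by a vector of $V$ changes these slacks by at most $D$, so these inequalities are loose.

This is an $(m,T)$-scheme. ∎

We next consider three operations on types with a head: deleting a tail, merging tails, and *substitution*. Substitution turns $x\ge ry+L'(z)$ and $y\ge L(w)$ into $x\ge rL(w)+L'(z)$.

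**Lemma 9.** *If $R$ becomes wide after adding a type obtained by one of these operations, then $R$ is wide.*

*Proof.* Deleting a tail uses a variable fixed to 0, and merging tails uses a repeated variable. For substitution, let $d$ be a common denominator of the coefficients of $L$. Replace each row $x\ge rL(w)+L'(z)+b$ by
$$y_j\ge L(w)-\frac jd,\qquad x\ge r\Big(y_j+\frac{j-d+1}d\Big)+L'(z)+b\qquad(0\le j<d), \tag{8}$$
with new variables $y_j$. For integer $w$ we have
$$\max_j\Big(\Big\lceil L(w)-\frac jd\Big\rceil+\frac{j-d+1}d\Big)=L(w).$$
So the integer solutions of (8) project exactly onto those of the original row.

To extend a scheme, replace each $v\in V$ by $dv$, and extend this vector by the rule $y_j=L(w)$.

If the original row is rigid, extend $g$ by $y_j=\lceil L(w)-j/d\rceil$ at the two values of the relevant $\varepsilon_i$, and interpolate. Extend $z^\varepsilon-g(\varepsilon)$ by the linear rule $y_j=L(w)$. The rows (8) are then rigid.

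If the original row is loose, extend $g$ by 0 and add the unit vectors of the $y_j$ to $V$. At $z^\varepsilon$, set $y_j=L(w)+T/(2r)$. For a sufficiently large constant $\kappa$, the rows (8) and all the remaining old loose inequalities are loose with parameter $T/\kappa$. Finally, give all the $y_j$ bounds wide enough to be loose. ∎

**Corollary 2.** *Suppose that $R$ is Horn, has a type with a head and at least two tails, and satisfies neither (t2) nor (t3). Then $R$ needs long refutations.*

*Proof.* By Lemma 9, it suffices to produce a type as in Lemma 8 by a constant number of operations. As (t3) fails, some type other than $(1,-1)$ has total gain $\theta\ge1$.

If $\theta=1$, all gains of this type are less than 1. Repeatedly substituting the type into all its tails keeps the total gain equal to 1 and makes every gain small.

If $\theta>1$, merging tails gives a one-tail type of gain $\theta$. As (t2) fails, deleting tails gives a one-tail type of gain $t<1$. We also have a two-tail type, with gains $r$ and $r'$, and hence one-tail types with each of these gains. Substituting them crosswise gives two equal gains $rr'$. Iterating gives $2^j$ equal gains, where we choose $2^j\ge12/t$. Substitutions of gains $\theta$ and $t$ now move the common gain into $(t/12,1/12]$. ∎

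In particular, $R=\{(2,-1,-1)\}$ needs long refutations, although its infeasible systems have short certificates of another kind. To see this, let $F(x)_v$ be the maximum of $l_v$ and the rounded-up right-hand sides of the rows with head $x_v$. The map $F$ is monotone and satisfies $F(x+\mathbf 1)\le F(x)+\mathbf 1$. A certificate is an integer vector $x\not\le u$ such that $n$ iterations of $z\mapsto\max(z,F(z))$, started at $x-\mathbf 1$, reach a vector that is at least $x$.

Such a vector rules out any integer solution $y$. Indeed, put $k=\max_v(x_v-y_v)\ge1$. Then $y+(k-1)\mathbf 1$ dominates all the iterates, and hence $x$, which is impossible. Conversely, if the system is infeasible, the least fixed point of $\min(F,u+\mathbf 1)$ is a certificate. So this feasibility problem is in NP ∩ coNP.

### 3.3 The dichotomy

**Theorem 2.** *Let $R$ be a finite set of types. If $R$ is tame, every infeasible $R$-system of size $s$ has length $s^{O(1)}$. Otherwise there is $c>0$ such that infeasible $R$-systems of arbitrarily large size $s$ have length at least $2^{s^c}$.*

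*Proof.* The first assertion follows from Lemma 1, Corollary 1 and Lemma 4.

For the second, we use the following observation. Suppose that every element of a multiplicative group of positive rationals is an integer or the reciprocal of an integer. Then the group consists of powers of a single integer $q\ge2$. Indeed, if the group is nontrivial, let $q$ be its least element greater than 1. Dividing any element by a suitable power of $q$ gives an element of $[1,q)$, which must be 1.

Let $R$ be a set that is not tame. Suppose first that $R$ or $-R$ is Horn, say $R$. If some type has a head and at least two tails, apply Corollary 2. Otherwise consider the gains that occur in products equal to 1. Their products form a subgroup of $\Gamma(R)$. Since (t4) fails, the observation shows that Lemma 6 applies.

Suppose now that neither $R$ nor $-R$ is Horn. By Lemma 5, we may assume that all types have at most two entries. There is a type with two positive entries, of ratio $r$, and a type with two negative entries, of ratio $r'$. A route can pass from a variable to a negated variable with gain $r'^{\pm1}$, and back with gain $r^{\pm1}$. Hence all four products $r^{\pm1}r'^{\pm1}$ lie in $\Gamma(R)$.

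A type with mixed signs and gain $t$ acts on negated variables with gain $1/t$. Using the products just obtained, we get $t^{\pm1}\in\Gamma(R)$. Thus $\Gamma(R)$ contains the group generated by the squares of all the ratios.

If Lemma 6 did not apply, these squares would be powers of one integer $q$, which we may take not to be a perfect power. The ratios themselves would then be powers of $q$, contradicting the failure of (t1). ∎

### 3.4 Back to the weak Edmonds-Johnson property

The definition in [4] bounds each row from both sides, which corresponds to $R=-R$. Such a set is tame exactly when it satisfies (t1). Indeed, if it is Horn, its types have at most two entries and its gains are closed under inversion, so each of (t2)–(t4) implies (t1).

**Theorem 3.** *Let $R=-R$ be a finite set of types.*

1. *If every type has at most two entries, all equal to $\pm1$, then infeasible $R$-systems have rank at most 1.*
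2. *If $R$ satisfies (t1) but is not as in item 1, then infeasible $R$-systems have polynomial length, but for infinitely many $n$ some of them have $n$ variables and rank $\Omega(\log n)$.*
3. *Otherwise $R$ needs long refutations, and for infinitely many $n$ some infeasible $R$-systems have $n$ variables and rank $n^{\Omega(1)}$.*

*In particular, if the rank of infeasible $R$-systems is bounded, then it is at most 1.*

*Proof.* Item 1 is the theorem of [4]. Item 3 follows from Theorem 2 and (F2), and the length bound in item 2 follows from Theorem 2. It remains to prove the rank bound in item 2. There $R$ contains $\pm(1,-q)$ or $\pm(1,q)$ for some integer $q\ge2$.

Take a complete $q^2$-ary tree with leaves at level 1 and root at level $r+1$. Associate a variable $D_\nu$ with each node $\nu$, and put
$$\sigma_\nu=qD_\nu-\sum_{\mu\text{ child of }\nu}D_\mu .$$
The map $D\mapsto\sigma$ is an invertible linear map. Let $P$ be the polytope in $D$-space defined by $\sigma_\nu=1$ at the root and $|\sigma_\nu|\le1$ elsewhere. In an integer point, induction from the leaves gives $D_\nu=0$ below the root. The root equation then reads $qD_\nu=1$. So $P$ has no integer point.

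For $0\le t\le r$, let $Z_t$ be the set of points of $P$ at which $\sigma$ is integral and vanishes on all levels up to $t$. These sets are nonempty. We show by induction that $Z_t\subseteq P^{(t)}$.

Let $t\ge1$, let $z\in Z_t$, and let $c$ be an integer vector. Since $z\in Z_{t-1}$, it suffices to find $y\in Z_{t-1}$ with $cy\ge\lceil cz\rceil$. Write $cD=\sum\lambda_\nu\sigma_\nu$. Then
$$c_\nu=q\lambda_\nu-\lambda_{\mathrm{parent}(\nu)},$$
where the last term is absent at the root. If $\lambda$ is integral on all levels above $t$, then $cz$ is an integer and we take $y=z$.

Otherwise choose a node $\nu$ of greatest level $j>t$ with $\lambda_\nu\notin\mathbb Z$. Then $q\lambda_\nu\in\mathbb Z$. Each of its $q^{2(j-t)}$ descendants $\mu$ at level $t$ satisfies $q^{j-t}\lambda_\mu\equiv\lambda_\nu\pmod 1$. Hence $|\lambda_\mu|\ge q^{-(j-t)-1}$, and these absolute values sum to at least 1. Changing each such $\sigma_\mu$ from 0 to the sign of $\lambda_\mu$ gives $y\in Z_{t-1}$ with $cy\ge cz+1$. This completes the induction, so the rank of $P$ exceeds $r$.

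We now realize $P$ by two-variable rows. Give each node variables $a_\nu,b_\nu$, identifying $b_\mu$ with $a_{\mu'}$ whenever $\mu'$ is the sibling following $\mu$. If $\mu$ and $\mu'$ are the first and last children of $\nu$, impose
$$a_\mu=qa_\nu,\qquad -1\le qb_\nu-b_{\mu'}\le1 .$$
At a leaf, use one new variable in place of both $a_\mu$ and $b_{\mu'}$. At the root, require in addition $a_\nu=0$ and $qb_\nu-b_{\mu'}=1$.

With $D_\nu=b_\nu-a_\nu$, we have $qb_\nu-b_{\mu'}=\sigma_\nu$, so the system is infeasible. Conversely, working down from the root expresses all its variables as integer linear functions of $D$. By (F1), its rank exceeds $r$, while it has $O(q^{2r})$ variables.

Its rows have type $\pm(1,-q)$ and join consecutive levels, if the new variables at the leaves are placed on level 0. Negating the variables on alternate levels gives the same result for $\pm(1,q)$. ∎

We have not determined the exact growth of the rank in item 2, nor which sets with $R\ne-R$ have bounded rank.

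## References

1. Aspvall, B., Plass, M., Tarjan, R.: A linear-time algorithm for testing the truth of certain quantified boolean formulas. Inf. Process. Lett. 8 (1979) 121–123
2. Atserias, A., Ochremiak, J.: Proof complexity meets algebra. ACM Trans. Comput. Log. 20(1) (2019)
3. Baker, A., Wüstholz, G.: Logarithmic forms and group varieties. J. Reine Angew. Math. 442 (1993) 19–62
4. Bonomo, F., Oriolo, G., Snels, C., Stauffer, G.: Minimum clique cover in claw-free perfect graphs and the weak Edmonds-Johnson property. In: Proc. IPCO (2013)
5. Bordeaux, L., Katsirelos, G., Narodytska, N., Vardi, M.: The complexity of integer bound propagation. J. Artif. Intell. Res. 40 (2011) 657–676
6. Chvátal, V., Cook, W., Hartmann, M.: On cutting-plane proofs in combinatorial optimization. Linear Algebra Appl. 114/115 (1989) 455–499
7. Cook, W., Coullard, C., Turán, G.: On the complexity of cutting-plane proofs. Discrete Appl. Math. 18 (1987) 25–38
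8. Dadush, D., Tiwari, S.: On the complexity of branching proofs. In: Proc. 35th Computational Complexity Conference (2020)
9. Del Pia, A.: The Gerards-Schrijver conjecture on the Edmonds-Johnson property is false. arXiv:2611.28580 (2026)
10. de Vlas, J.: On the complexity of integer programming with fixed-coefficient scaling. In: Proc. CP. Volume 307 of LIPIcs (2024), article 35
11. Filmus, Y., Hrubeš, P., Lauria, M.: Semantic versus syntactic cutting planes. In: Proc. STACS (2016)
12. Gerards, A., Schrijver, A.: Matrices with the Edmonds-Johnson property. Combinatorica 6 (1986) 365–379
13. Hochbaum, D., Megiddo, N., Naor, J., Tamir, A.: Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. Math. Program. 62 (1993) 69–83
14. Kimura, K., Makino, K.: Trichotomy for integer linear systems based on their sign patterns. Discrete Appl. Math. 200 (2016) 67–78
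15. Lagarias, J.: The computational complexity of simultaneous Diophantine approximation problems. SIAM J. Comput. 14 (1985) 196–209
16. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symb. Log. 62 (1997) 981–998
17. Schrijver, A.: Disjoint homotopic paths and trees in a planar graph. Discrete Comput. Geom. 6 (1991) 527–574
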